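# How Fast Must a Fluid Antenna Move? A Sharp Speed Threshold for Truncation-Free Over-the-Air Federated Learning with Channels Known in Advance

Claude

*Autonomous unpublished manuscript*

**Abstract**—Over-the-air federated learning (FL) inverts each device's channel and discards the update entries that meet a channel amplitude below a threshold $\tau$. A fluid antenna can move out of such fades, but only at finite speed. We determine the speed needed to avoid all of them as $\tau\to0$. The model is Rayleigh fading with Jakes correlation in position and time, independent across rounds and across $F$ subcarriers, with $\nu$ Doppler cycles per round. For trajectories planned with advance channel knowledge, the critical speed is $v_c=(F\nu/\pi)\tau^2\ln(1/\tau)$ wavelengths per round. At speed $\alpha v_c$ with $0<\alpha<1$, the best trajectory avoids truncation for $\tau^{-1-\alpha/2+o(1)}$ rounds. For $\alpha>1$, it does so for longer than every power of $1/\tau$. Both statements hold simultaneously for polynomially many devices and for every fixed aperture. Without advance knowledge, and with no limit on peak speed, the minimum mean speed that makes truncation negligible is asymptotically $v_c/2$.

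## I. Introduction

Over-the-air computation (AirComp) lets an FL server receive the sum of all local model updates in one transmission. Each device pre-inverts its channel, so a single deep fade lowers the signal level of the whole network. The usual remedy is truncation, which drops the entries carried by weak subcarriers [2]. A high threshold loses entries, and a low threshold amplifies noise.

Fluid antenna systems (FAS) [3] offer another remedy, because the antenna can leave the fade. Park and Seo [1] used this idea in FAS-aided over-the-air FL (FAir-FL), where one antenna position serves all subcarriers. Their antenna may jump to any port at every OFDM symbol. They identified the trade-off between antenna reconfiguration and learning efficiency as a gap in the literature.

This paper determines that trade-off for truncation-free training, with reconfiguration measured by antenna speed. A speed limit turns port selection into a path problem. Deep fades are obstacles in the position–time plane, and each evasive move restricts later ones. We show that this problem has a phase transition, and we locate it with its exact constant.

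### A. Related Works

**Over-the-Air FL with Fluid Antennas.** The convergence bound of [1] depends on the inversion power at the selected ports. Later work analyzes aggregation error and device participation under correlated ports [4], [5]. In these studies, every port is available at each decision.

**Antenna Motion.** Level crossings of a fluid antenna are studied in [6], and the aperture needed for a given outage level in [7]. Movement time, switching delay, and finite-speed pinching antennas for FL are treated in [8], [9], and [10], respectively. To our knowledge, no earlier work determines how long a speed-limited antenna can remain outside deep fades.

**Directed Percolation.** The closest mathematical work is by Karaman and Frazzoli [11]. They prove that flight through a Poisson forest has a critical speed and bound it from both sides. Fades differ from their obstacles in being spatially dependent and in having lengths spread over many scales. Obstruction by many scales also occurs in fractal percolation [13].

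Our proofs adapt three classical ideas: the edge process of oriented percolation [12], the trial-measure method of Holley and Liggett [14], and McDiarmid's one-at-a-time comparison of percolation models [15].

### B. Contribution and Organization

Under the model of Section II, we prove the following as $\tau\to0$.

- With advance channel knowledge, we find the critical speed and the exact lifetime exponent below it (Theorem 1).
- We deduce the largest channel gain that can be guaranteed to all devices throughout training at a given speed (Corollary 1). This gain sets the noise term of the convergence bound.
- Without advance knowledge, we show that a peak speed up to $\tau$ leaves the lifetime exponent at most one. We also find the optimal mean speed when the peak speed is unrestricted (Theorem 2).

Section II gives the model and Section III the results. Section IV evaluates the threshold, and Section V concludes. Proofs are in the appendices.

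*Notations:* We write $\Lambda=\ln(1/\tau)$ and $[T]=\{1,\dots,T\}$. A quantity is *negligible* if it is $O(\tau^k)$ for every $k$. Constants $C$ may depend on fixed parameters but not on $\tau$ or $T$. The symbol $*$ denotes convolution on $[0,\infty)$.

## II. Preliminaries

### A. Theoretical Background

We use three standard facts.

1. *Mecke formula* [16]. For a Poisson process $\Xi$ with diffuse intensity $\mu$ and any measurable $G\ge0$, $\mathbb E\sum_{I\in\Xi}G(I,\Xi\setminus\{I\})=\int\mathbb E\,G(I,\Xi)\,\mu(dI)$.
2. *Strong Markov property* [17]. Given a Poisson process on an adaptively explored region (a stopping set), the remainder is Poisson with the original intensity.
3. *Gaussian concentration* [18]. The supremum of the modulus of a continuous Gaussian field on a fixed compact set has a sub-Gaussian tail. It therefore exceeds $\Lambda$ with negligible probability.

### B. System Model

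There are $M$ devices and $T$ rounds. Each device has one antenna on an aperture $[0,W]$, measured in wavelengths. The uplink of a round occupies normalized time $s\in[0,1]$.

For every device, round, and subcarrier $f\in[F]$, the channel is an independent copy of a circularly symmetric complex Gaussian field $h(x,s)$ with Jakes covariance [19]

$$\mathbb E\big[h(x,s)\overline{h(x',s')}\big]=J_0\big(2\pi(x-x')\big)\,J_0\big(2\pi\nu(s-s')\big).$$

The parameters $W>0$, $\nu>0$, and $F$ are fixed. Unlike the reference-port model of [1], this model correlates every pair of positions and varies continuously within a round. Independence across rounds represents the time spent on local training.

The *blocked set* of a device in a round is

$$B=\Big\{x\in\mathbb R:\ \min_{f\in[F]}\ \min_{s\in[0,1]}|h_f(x,s)|<\tau\Big\}.$$

It is open, and its law is invariant under translation and reflection. Its copies $B_1,B_2,\dots$ in successive rounds are independent.

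The antenna holds position $x_t\in[0,W]$ during round $t$. A trajectory has *speed* $v$ if $|x_{t+1}-x_t|\le v$ for all $t$. It is *truncation-free* if $x_t\notin B_t$ for all $t$.

The *lifetime* $\mathcal T(v,\tau)$ is the largest $T$ for which a truncation-free trajectory $x_1,\dots,x_T$ of speed $v$ exists. This definition allows advance knowledge of all channels. A rule is *causal* if $x_t$ is independent of the channels of later rounds, jointly with the past.

## III. Speed-Limited FAir-FL

### A. Operational Structure

Each device plans its trajectory from its own channels. Algorithm 1 finds a truncation-free trajectory whenever one exists.

**Algorithm 1: Speed-limited FAir-FL**

1. Set $A_1=[0,W]\setminus B_1$ and $A_{t+1}=\big((A_t+[-v,v])\cap[0,W]\big)\setminus B_{t+1}$.
2. Choose $x_T\in A_T$. Going backward, choose $x_t\in A_t$ within distance $v$ of $x_{t+1}$.
3. In round $t$, device $m$ computes a stochastic gradient $\mathbf g_m$ and the update $\Delta_m=-\lambda\mathbf g_m\in\mathbb R^d$.
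4. The devices obtain $\beta=\max_m\|\Delta_m\|_\infty$ by the scalar exchange of [1] and set $\gamma=\tau\sqrt{P/F}/\beta$.
5. Each entry is multiplied by $\gamma/h$, where $h$ is its channel, and transmitted. The server adds $\operatorname{Re}(\mathbf y)/(M\gamma)$ to the model, where $\mathbf y$ is the received vector.

Since $|h|\ge\tau$, every OFDM symbol has power at most $P$.

### B. Convergence Analysis

Let $L=M^{-1}\sum_mL_m$ be the loss, and let the receiver noise be $\mathcal{CN}(0,N_0)$. We assume the following.

**(A1)** $L$ is $\kappa$-smooth and bounded below by $L^*$.

**(A2)** Given the past and the channels, the $\mathbf g_m$ are independent, with means $\nabla L_m$ and variances at most $\sigma^2$.

**(A3)** $M^{-1}\sum_m\|\nabla L_m-\nabla L\|^2\le\delta^2$.

**Proposition 1.** *Let $\chi=dFN_0/(2P\tau^2)$ and $\lambda\kappa(1+\chi/M)\le1$. For every channel realization in which all devices have lifetime at least $T$, Algorithm 1 satisfies*

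$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla L(\boldsymbol\theta^t)\|^2\le\frac{2(L(\boldsymbol\theta^1)-L^*)}{\lambda T}+\frac{\kappa\lambda}{M}\big(\sigma^2+\chi(\sigma^2+\delta^2)\big).$$

*Proof:* See Appendix B. ∎

This is a standard bound, and the channel enters it only through $\tau^{-2}$. The question is how large a threshold a given speed can sustain.

### C. Optimal Antenna Motion

Define

$$c=\frac{2F\nu}{\pi},\qquad v_c=\frac c2\,\tau^2\Lambda=\frac{F\nu}{\pi}\,\tau^2\ln\frac1\tau .$$

**Lemma 1.** *Fix $\epsilon\in(0,1/4)$.*

*(a) Let $x_1,\dots,x_k\in[0,W]$ be pairwise at least $y$ apart, where $0<y\le1$. The probability that all of them lie in $B$ is at most $C_k\tau^ky^{-k^2}$. For $k=1,2,3$, it is at most $C_1\tau$, $C_2\tau^2/y$, and $C_3\tau^3y^{-3}\ln(2/y)$, respectively.*

*(b) Uniformly for $0<y\le\tau^{1/2+\epsilon}$, $\ \mathbb P(\{0,y\}\subset B)\le(1+o(1))\,c\tau^2/y$.*

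*(c) Uniformly for $\tau^{1-\epsilon}\le y\le\tau^{1/2+\epsilon}$, $\ \mathbb P([0,y]\subset B)\ge(1-o(1))\,c\tau^2/y$.*

*Proof:* See Appendix C. ∎

Thus every length scale between $\tau$ and $\sqrt\tau$ contributes equally to the mean distance needed to leave a fade in a prescribed direction. These contributions add up to $v_c$. Our main result shows that this mean is exactly the critical speed.

**Theorem 1.** *Fix $\alpha>0$, let $v=\alpha v_c$, and let $\tau\to0$.*

*(a) If $\alpha<1$, then for every $\epsilon>0$, except with negligible probability,*

$$\tau^{-1-\alpha/2+\epsilon}\le\mathcal T(v,\tau)\le\tau^{-1-\alpha/2-\epsilon}.$$

*(b) If $\alpha>1$, then for every $k$, all sufficiently small $\tau$, and all $T$,*

$$\mathbb P\big(\mathcal T(v,\tau)<T\big)\le T\tau^k .$$

*Proof:* See Appendix D. ∎

The lifetime exponent rises linearly from $1$ to $3/2$ and then jumps to infinity. The threshold does not involve $W$. By a union bound, the theorem applies simultaneously to any number of devices that is polynomial in $1/\tau$.

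**Corollary 1.** *Fix $a>1/2$. Let $v\to0$ with $T=\lceil v^{-a}\rceil$ and $M$ polynomial in $1/v$. Let $\tau_*$ be the supremum of the thresholds at which all devices have lifetime at least $T$. Then, in probability,*

$$\tau_*^{-2}=(1+o(1))\,\min\{4a-2,\,1\}\,\frac{F\nu}{2\pi v}\ln\frac1v .$$

*Proof:* The small solution of $v=\alpha v_c(\tau)$ satisfies $\tau^{-2}\sim\alpha F\nu\ln(1/v)/(2\pi v)$, so $T=\tau^{-2a+o(1)}$. By Theorem 1, with high probability this threshold is feasible if $1\ne\alpha>\min\{4a-2,1\}$ and infeasible if $\alpha<\min\{4a-2,1\}$. ∎

This is the smallest noise factor available in Proposition 1. For an antenna that never moves, letting $\alpha\downarrow0$ in Theorem 1(a) gives $\tau_*^{-2}\ge T^{2-o(1)}$, even at the best fixed position.

We next remove advance knowledge.

**Theorem 2.** *The following hold as $\tau\to0$.*

*(a) For every $\epsilon>0$, a causal rule of speed $v\le\tau$ is truncation-free for $T$ rounds with probability at most $(1-\tau^{1+\epsilon})^{T-1}$.*

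*(b) Every causal rule with $\mathbb P(x_t\in B_t)\le\tau^{3/2}$ for all $t$ has $\mathbb E|x_t-x_{t-1}|\ge(1-o(1))v_c/2$ for all $t\ge2$.*

*(c) There is a causal rule, with unrestricted peak speed, whose truncation probability per round is negligible and whose expected travel over $T$ rounds is at most $(1+o(1))Tv_c/2$, uniformly in $T$.*

*Proof:* See Appendix E. ∎

A causal antenna therefore needs little total travel, but it needs occasional fast moves. Advance knowledge removes those moves.

## IV. Numerical Illustration

The table evaluates $v_c$ next to Rice's rate $\sqrt{2\pi}F\nu\tau$ of deep fades at a fixed antenna [19]. The entries are leading-order values, not simulation results.

| $\tau^2$ | Fades per round, divided by $F\nu$ | $v_c/(F\nu)$, wavelengths per round |
|---|---|---|
| −20 dB | 0.25 | $7.3\times10^{-3}$ |
| −30 dB | 0.079 | $1.1\times10^{-3}$ |
| −40 dB | 0.025 | $1.5\times10^{-4}$ |

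For $F=64$, $\nu=0.1$, and a −40 dB threshold, a fixed antenna meets about one deep fade every six rounds. At 3 GHz, $v_c$ is about 0.1 mm per round. Convergence to the limit may be slow, so these numbers indicate scale only.

## V. Conclusion

For Jakes fading that is independent across rounds and subcarriers, truncation-free aggregation with advance channel knowledge has critical antenna speed $(F\nu/\pi)\tau^2\ln(1/\tau)$. A causal antenna with unrestricted peak speed needs half of this value on average.

The lower bounds concern the guaranteed channel gain. They do not bound the learning error of schemes that tolerate truncation. The critical case $\alpha=1$ and the effect of imperfect prediction remain open.

## Appendix A: Useful Lemmas

Let $n$ be a finite measure on $(0,\infty)$ with finite mean. An *$n$-field* is a Poisson process of obstacles $(t,a,\ell)$ with intensity $dt\,da\,n(d\ell)$. An obstacle occupies the interval $(a,a+\ell)$ at time $t\in\mathbb R$. A fixed interval of length $y$ is covered at rate

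$$p(y)=\int(\ell-y)_+\,n(d\ell).$$

A $v$-Lipschitz function $\phi:\mathbb R\to\mathbb R$ is *free* if its graph meets no obstacle. Maxima, minima, and finite pointwise limits of free paths are free.

The *lowest path* from $(t_0,x_0)$ is the infimum of the free paths with $\phi(t_0)\ge x_0$. To construct it, start from the cone $x_0-v|t-t_0|$. Repeatedly reveal the obstacles with $a<\phi(t)$ and raise $\phi$ to the cones issuing from their upper ends. Hence $\{a<\phi(t)\}$ is a stopping set, and $\phi$ is the increasing limit of the lowest paths for obstacles in growing bounded boxes.

For the lowest path from $(0,0)$ and $0\le v'\le v$, define the *excess*

$$R(v,v')=\sup_t\big(\phi(t)+v'|t|\big)\ge0 .$$

**Lemma 2.** *Let $\vartheta>0$ and $\hat p=\int_0^\infty e^{\vartheta y}p(y)\,dy\le v/4$. Put $\bar v=v-\hat p-4\hat p^2/v$. Then for $0\le v'<\bar v$,*

$$\mathbb E\,e^{\vartheta R(v,v')}\le\frac{4v}{\bar v-v'}.$$

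*Proof:* By monotone convergence, we may keep only the obstacles in a bounded box. A hat denotes integration against $e^{\vartheta y}dy$ on $[0,\infty)$.

*Step 1: A trial set.* Let $f=p/(2v)$, so $\hat f\le1/8$. Starting from $g_0=0$, define

$$g_{i+1}(y)=f(y)+\sup_{y'\ge y}(g_i*g_i)(y').$$

Each $g_i$ is nonincreasing. Splitting the convolution integral at $y$ bounds the supremum by $(g_i*g_i)(y)+g_i(y)\|g_i\|_1$. Hence $\hat g_{i+1}\le\hat f+2\hat g_i^2$, and inductively $\hat g_i\le2\hat f$ and $g_i(0)\le2f(0)$. The increasing limit $g$ is bounded, nonincreasing, and right-continuous, with

$$g-g*g\ge f,\qquad \hat g\le\tfrac14,\qquad v(1-2\hat g)\ge\bar v.\tag{1}$$

Let $\Xi$ be an independent Poisson process of open intervals in $\mathbb R$, in which intervals longer than $y$ have left endpoints of density $g(y)$. Let $D$ be their union.

Let $A$ be a finite union of closed intervals that is bounded below, and let $\partial A$ be the set of left endpoints of its components. Write $l=\min(A\setminus D)$ and $r=\sup(A\setminus D)$. Expressions in $l$ and $r$ are zero when $A\subset D$.

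If $l\notin\partial A$, then $l$ is the right endpoint of an interval of $\Xi$. Deleting this interval leaves $r$ unchanged and moves the minimum to a point that lies in the interval or equals its right endpoint. The Mecke formula therefore gives, for $\psi\ge0$,

$$\mathbb E[\psi(l,r);\,l\notin\partial A]\le\mathbb E\int_l^r g(x-l)\,\psi(x,r)\,dx.\tag{2}$$

*Step 2: Bounded sets.* For bounded $A$, let $u(A)=\mathbb P(A\subset D)$. Removing obstacles from $A$ increases $u$ at expected rate at most $\mathbb E\,p(r-l)$.

To evaluate dilation, count the intervals $(a,b)\in\Xi$ with the following property. After deleting $(a,b)$, we have $l\in\partial A$, $l-s\notin D$, $l-s\le a<l$, and $b>r$. If such an interval exists, then $D$ covers $A$ but not $A+[-s,0]$.

By the Mecke formula, the mean count is $s\,\mathbb E[g(r-l);l\in\partial A]+o(s)$. The count is bounded by a Poisson variable of mean $O(s)$, so multiple intervals contribute $O(s^2)$. Applying (2) with $\psi=g(r-l)$, and then (1), gives

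$$\liminf_{s\downarrow0}\frac{u(A)-u(A+[-s,0])}{s}\ge\mathbb E(g-g*g)(r-l)\ge\frac{\mathbb E\,p(r-l)}{2v}.\tag{3}$$

Let $A_t$ be the set reachable at time $t$ from $A$. Between obstacles it dilates at speed $v$, and $u(A+[-vt,vt])=u(A+[-2vt,0])$ by stationarity. This function of $t$ is monotone, so (3) can be integrated. Thus dilation offsets removal, and $u(A_t)$ is a supermartingale. Since $u(\varnothing)=1$,

$$\mathbb P(\text{no free path on }[0,\infty)\text{ starts in }A)\le\mathbb P(A\subset D).\tag{4}$$

*Step 3: Half-lines.* If $A$ contains a right half-line, let

$$V(A)=\mathbb E\,e^{\vartheta l}=\int_{\mathbb R}\vartheta e^{\vartheta z}\,u\big(A\cap(-\infty,z]\big)\,dz .$$

Applying (2) to $\psi=e^{\vartheta l}\mathbf 1\{l\le K\}$ and letting $K\to\infty$ gives $V([0,\infty))\le1/(1-\hat g)$.

Replacing $A$ by $A+[-s,0]$ lowers the integral in two disjoint ranges of $z$.

- The values $z\in(b-s,b)$ with $b\in\partial A$ contribute at least $s\vartheta\,\mathbb E[e^{\vartheta l};l\in\partial A]-o(s)$. By (2), this is at least $s\vartheta(1-\hat g)V(A)-o(s)$.
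- By (3) and Fatou's lemma, the other values contribute, to first order, at least $s/(2v)$ times the rate at which obstacles increase $V$.

Since $V(A+[-vt,vt])=e^{\vartheta vt}V(A+[-2vt,0])$, the total drift of $V(A_t)$ is at most $-\vartheta v(1-2\hat g)V(A_t)$. Hence $\mathbb E\,V(A_t)\le e^{-\vartheta\bar vt}V(A_0)$.

*Step 4: The lowest path.* Let $A_0$ consist of the points of $[0,\infty)$ at which a free path on $(-\infty,0]$ ends. For $t\ge0$, $\phi(t)$ is the lowest point of $A_t$ from which a free path continues forever. Applying (4) to the future gives $\mathbb E\,e^{\vartheta\phi(t)}\le\mathbb E\,V(A_t)$.

Applying (4) to the past, with $D'$ an independent copy of $D$, gives

$$\mathbb E\,V(A_0)\le\mathbb E\,e^{\vartheta\min([0,\infty)\setminus(D\cup D'))}\le\frac1{1-2\hat g}\le2 .$$

By time symmetry, $\mathbb E\,e^{\vartheta\phi(t)}\le2e^{-\vartheta\bar v|t|}$ for all $t$. Finally, $\phi(t)+v'|t|$ is $2v$-Lipschitz, so

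$$e^{\vartheta R}\le\vartheta v\int e^{\vartheta(\phi(t)+v'|t|)}\,dt .$$

Taking expectations completes the proof. ∎

**Lemma 3.** *Consider independent fine and coarse fields, and speeds $v\ge v'\ge v''\ge0$. Let $R'<\infty$ be the $(v,v')$-excess of the fine field. Extend each coarse obstacle upward by an independent copy of $R'$, and let $R^+$ be the $(v',v'')$-excess of the extended field. Then the $(v,v'')$-excess of the union of the original fields is stochastically dominated by an independent sum $R'+R^+$.*

*Proof:* We may restrict the coarse field to a bounded box and condition on it. Start with the lowest fine-free path $\phi$ from $(0,0)$, with excess $R'_0$. The fine obstacles with $a<\phi(t)$ are now explored and lie below $\phi$.

Suppose that $\phi$ meets a coarse obstacle $O$ with time $t_O$ and upper end $b_O$. Complete the unexplored fine obstacles by an independent sample on the explored region. By the strong Markov property, this is a fine field independent of the exploration so far.

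Let $\tilde\phi$ be its lowest path from $(t_O,b_O)$. Then

$$\tilde\phi(t)\le b_O+R'_O-v'|t-t_O|,$$

where $R'_O$ is a new independent copy of $R'$. Replace $\phi$ by $\max(\phi,\tilde\phi)$. This path is fine-free, and the explored region is again the region below it.

Each coarse obstacle is used at most once, so the procedure ends with a path that is free of both fields. Give independent marks $R'_O$ to the unused coarse obstacles.

Let $\phi^+$ be the lowest $v'$-Lipschitz path from $(0,R'_0)$ in the extended coarse field. Initially $\phi\le\phi^+$. If $\phi\le\phi^+$ meets $O$, then $\phi^+(t_O)\ge b_O+R'_O$, so $\tilde\phi\le\phi^+$. The final path therefore lies below $\phi^+$, which proves the claim. ∎

**Lemma 4.** *Fix $C_0,\zeta>0$. Let $n$ be supported on $[\tau,\bar\ell]$, where $\tau^{1-\zeta}\le\bar\ell\le1$. Suppose that*

$$n([\ell,\infty))\le C_0\tau^2/\ell^2\ \text{ for all }\ell,\qquad v\ge\zeta\tau^2\Lambda,\qquad \tfrac12\int\ell^2\,n(d\ell)\le(1-\zeta)v .$$

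*For small $\tau$ and any $x_0$, $w$, and $T$, there is a free path that stays in $[x_0-v,\,x_0+w]$ during $[1,T+1]$, except with probability $CTe^{-w/\bar\ell}$.*

*Proof:* Split the lengths into $I$ groups at the points $\xi_i=\tau(\bar\ell/\tau)^{i/I}$, where $I$ is a large constant. Let $n_i$ be the measure of group $i$, and put $\mu_i=\frac12\int\ell^2n_i(d\ell)$. Integration by parts gives

$$\mu_i\le C_0\tau^2(\tfrac12+\Lambda/I)\le C'v/I$$

for small $\tau$, where $C'$ does not depend on $I$. Set $v_0=v$ and $v_i=v_{i-1}-\mu_i-\zeta v/(2I)$. Then $v_i\ge\zeta v/2$.

Let $R_i$ be the $(v,v_i)$-excess of the first $i$ groups, so $R_0=0$. We show inductively that $\mathbb E\,e^{R_i/\xi_i}\le(16I/\zeta)^i$.

Extend group $i$ by copies of $R_{i-1}$, and take $\vartheta=1/\xi_i$. With $X=\ell+R_{i-1}$, the extended field has

$$\hat p=\int\mathbb E\,\frac{e^{\vartheta X}-1-\vartheta X}{\vartheta^2}\,n_i(d\ell)\le\int\mathbb E\Big[\frac{X^2}2+\vartheta X^3e^{\vartheta X}\Big]n_i(d\ell)=\mu_i+O(\tau^2).$$

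The last step uses the induction hypothesis and $\xi_i\ge2\xi_{i-1}$. It also uses that the moments of $n_i$ of orders $0$, $1$, and $3$ are $O(\tau^2/\xi_{i-1}^2)$, $O(\tau^2/\xi_{i-1})$, and $O(\tau^2\xi_i)$.

Since $\tau^2=o(v)$, we have $\hat p\le2C'v/I$. Choosing $I$ large ensures that $\hat p\le v_{i-1}/4$ and $4\hat p^2/v_{i-1}\le\zeta v/(8I)$. Lemma 2 then applies at speed $v_{i-1}$, with $\bar v-v_i\ge\zeta v/(4I)$. Lemma 3 completes the induction.

Now take the maximum of the lowest paths from $(t,x_0)$ for $t\in[T+1]$. By Markov's inequality, each of them exceeds $x_0+w$ with probability at most $Ce^{-w/\bar\ell}$. ∎

## Appendix B: Proof of Proposition 1

Write the server's update as $-\lambda\hat{\mathbf g}$. No entry is truncated, so $\hat{\mathbf g}$ is conditionally unbiased. The channel adds mean-square error $\chi\beta^2/M^2$ to the update, and

$$\mathbb E\beta^2\le\lambda^2\sum_m\mathbb E\|\mathbf g_m\|^2\le\lambda^2M\big(\sigma^2+\delta^2+\|\nabla L\|^2\big).$$

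Consequently,

$$\mathbb E\|\hat{\mathbf g}\|^2\le\Big(1+\frac\chi M\Big)\|\nabla L\|^2+\frac{\sigma^2+\chi(\sigma^2+\delta^2)}M .$$

By smoothness, the expected change in the loss is at most $-\lambda\|\nabla L\|^2+\frac{\kappa\lambda^2}2\mathbb E\|\hat{\mathbf g}\|^2$. Using the condition on $\lambda$ and summing over $t$ gives the result. ∎

## Appendix C: Proof of Lemma 1

We first take $F=1$.

*Part (a).* A channel that enters the disc of radius $\tau$ either stays in the disc of radius $2\tau$ or travels a distance at least $\tau$ inside it. Thus

$$\mathbf 1\{x\in B\}\le\frac1\tau\int_0^1\mathbf 1\{|h(x,s)|<2\tau\}\,\big(1+|\partial_sh(x,s)|\big)\,ds .$$

Let $z_i=(x_i,s_i)$, and let $\Sigma$ be the covariance of $\mathbf h=(h(z_i))_i$. Gaussian regression bounds $\mathbb E[\prod_i(1+|\partial_sh(z_i)|)\mid\mathbf h]$ by $C(1+\|\Sigma^{-1/2}\mathbf h\|)^k$. Multiplying by the Gaussian density gives

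$$\mathbb P(x_1,\dots,x_k\in B)\le C\tau^k\int_{[0,1]^k}\frac{ds_1\cdots ds_k}{\det\Sigma}.\tag{5}$$

Let $Q$ be a polynomial of bounded degree and bounded coefficients that vanishes at $z_1,\dots,z_{j-1}$. We claim that

$$\operatorname{Var}\big(h(z_j)\mid h(z_1),\dots,h(z_{j-1})\big)\ge|Q(z_j)|^2/C.\tag{6}$$

The spectral density of $h$ is bounded below on a rectangle. Choose $\varphi$ with $\varphi(0)=1$ whose Fourier transform is smooth and supported in that rectangle. Put $\psi(z)=Q(z)\varphi(z-z_j)$. For any coefficients $b_i$, Cauchy–Schwarz in the Fourier domain gives

$$|Q(z_j)|^2=\Big|\psi(z_j)-\sum_{i<j}b_i\psi(z_i)\Big|^2\le C\,\mathbb E\Big|h(z_j)-\sum_{i<j}b_ih(z_i)\Big|^2,$$

which proves (6).

Taking $Q=\prod_{i<j}(x-x_i)$ gives $\det\Sigma\ge y^{k(k-1)}/C$. This proves the general bound and the case $k=1$. For $k=2$, a linear $Q$ gives $\det\Sigma\ge|z_1-z_2|^2/C$, so (5) is at most $C\tau^2/y$.

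For $k=3$, use both $Q=(x-x_1)(x-x_2)$ and a linear $Q$ that vanishes on the line through $z_1$ and $z_2$. If $(x_3,s^*)$ lies on that line, then

$$C\det\Sigma\ge y^2(s_3-s^*)^2+y^4|z_1-z_2|^2 .$$

Integrating over $s_3$ gives $Cy^{-3}/|z_1-z_2|$. Integrating over $s_2$ gives the logarithm.

*Preparation for (b) and (c).* Let $G$ be the event that all first and second derivatives of $h$ are at most $\Lambda$ in modulus on $[-1,1]\times[-1,2]$. Its complement is negligible. On $G$, a value below $\tau$ stays below $2\tau$ for a time $\tau/\Lambda$. The two-point determinant bound then gives, for $0\le y\le1$ and $r\ge4\tau$,

$$\mathbb P\big(G,\ \exists s,s':\ |s-s'|\ge r,\ |h(0,s)|<\tau,\ |h(y,s')|<\tau\big)\le C\Lambda^2\tau^2/r.\tag{7}$$

Divide $[0,1]$ into cells of length $\omega\sim\tau^{1/2+\epsilon/2}$ with midpoints $s_j$. At $(0,s_j)$, the variables $h$, $h_x=\partial_xh$, and $h_s=\partial_sh$ are independent. Their variances are $1$, $2\pi^2$, and $2\pi^2\nu^2$. Define

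$$X_1+iX_2=h\,\overline{h_s}/|h_s|,\qquad X_3=\operatorname{Im}\big(h_x\overline{h_s}/|h_s|\big).$$

These are independent real Gaussians, independent of $h_s$. Their joint density has maximum $\rho_0=(\sqrt2\,\pi^{5/2})^{-1}$, attained at the origin, and

$$4\rho_0\,\mathbb E|h_s|=2\nu/\pi=c.\tag{8}$$

On $G$, linearizing $h$ at $(0,s_j)$ has error at most $C\Lambda\omega^2=:\eta\tau$ for $0\le x\le y$ and $|s-s_j|\le2\omega$. Here $\eta=o(1)$.

*Part (b).* By (7), fades at $0$ and $y$ whose times differ by at least $\omega$ have probability $o(\tau^2/y)$. Otherwise, on $G$, some cell satisfies

$$|X_1|\le|h_s|\omega/2+2\tau,\qquad |X_2|\le(1+\eta)\tau,\qquad|X_2+yX_3|\le(1+\eta)\tau .$$

By (8), this has probability at most $(1+o(1))\,\omega c\tau^2/y$. Summing over the $1/\omega$ cells proves (b).

*Part (c).* Let $E_j$ be the event

$$\Lambda^{-1}\le|h_s|\le\Lambda,\quad |X_1|\le(1-\Lambda^{-1})|h_s|\omega/2,\quad |X_2|,\,|X_2+yX_3|<(1-\eta)\tau .$$

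Since $y\ge\tau^{1-\epsilon}$, all three $X_i$ are $o(1)$ on $E_j$. Hence $\sum_j\mathbb P(E_j)=(1+o(1))c\tau^2/y$.

On $E_j\cap G$, for each $x\in[0,y]$, the linearized channel comes closest to zero within cell $j$, because $y\Lambda^2=o(\omega/\Lambda)$. Its modulus there is $|X_2+xX_3|<(1-\eta)\tau$. Therefore $[0,y]\subset B$.

It remains to control multiple counting. On $G$, two distinct events $E_j$ give fades at $x=0$ that are at least $\omega/\Lambda$ apart. For a time $1/(4\Lambda^2)$ around either fade, the channel moves in a fixed direction at rate at least $1/(2\Lambda)$. Since $\omega/(2\Lambda^2)>2\tau$, the fades must be at least $1/(4\Lambda^2)$ apart.

So at most $4\Lambda^2+1$ of the events occur, and by (7) two occur with probability at most $C\Lambda^4\tau^2$. The overcount is $O(\Lambda^6\tau^2)=o(\tau^2/y)$, which proves (c).

*Several subcarriers.* For (a), sum over the assignments of points to subcarriers and multiply the resulting independent bounds. For (b), fades on different subcarriers contribute $O(\tau^2)$. For (c), take the union of $F$ independent events of vanishing probability. ∎

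## Appendix D: Proof of Theorem 1

*Step 1: The upper bound in (a).* Fix $\alpha'\in(\alpha,1)$ and put $\ell=\tau^{1-\alpha'/2}$. Let $D_t(x)$ be the distance from $x$ to the nearest point of $(-\infty,x]\setminus B_t$, capped at $\ell$. By Lemma 1(c), for some fixed $\zeta>0$,

$$\mathbb E\,D_t(x)=\int_0^\ell\mathbb P([0,y]\subset B)\,dy\ge(1+2\zeta)v .$$

Consider trajectories with $x_1\in[a,a+\ell]$. Define $r_0=a+\ell$ and

$$r_t=r_{t-1}+v-D_t(r_{t-1}+v).$$

By induction, every such truncation-free trajectory has $x_t\le r_t$.

By stationarity and independence of the rounds, the subtracted terms are i.i.d. and lie in $[0,\ell]$. For $T=\lceil\Lambda^2\ell/v\rceil$, the Chernoff bound gives $r_T\le a+\ell-\zeta vT<a$, except with probability $e^{-\Lambda^2/C}$. The reflected argument gives $x_T>a+\ell$, a contradiction.

A union bound over $O(1/\ell)$ starting cells gives $\mathcal T\le\tau^{-1-\alpha'/2+o(1)}$, except with negligible probability. Let $\alpha'\downarrow\alpha$.

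*Step 2: A comparison model.* Fix $k\ge3$. Take $\epsilon=1/(2J+2)\le1/k^2$, with $J$ a large integer. Put $\ell_j=\tau^{1/2-j\epsilon}$ for $j\in[J]$, so $\ell_J=\tau^\epsilon$.

Let $n$ be the sum of three measures:

- an atom of mass $2C_1$ at $2\tau$;
- the density $2\tau^2w(\ell)/\ell^3$, where $w=(1+\epsilon)c$ on $[\tau,\tau^{1/2+\epsilon}]$ and $w=\max(8C_2,2c)$ on $(\tau^{1/2+\epsilon},2\ell_2]$;
- an atom of mass $\tau^2/\ell_j^2$ at $4\ell_j$, for each $j\in[J]$.

Then $n([\ell,\infty))\le C\tau^2/\ell^2$ and $p(0)=O(\tau)$. Moreover,

$$\tfrac12\int\ell^2\,n(d\ell)=\big(1+O(\epsilon)+o(1)\big)v_c,\tag{9}$$

where the constant in $O(\epsilon)$ does not depend on $k$ or $J$. Lemma 1(a), (b) and the identity $\int_y^Y2(\ell-y)\ell^{-3}d\ell=(1-y/Y)^2/y$ give, for all $y\ge0$,

$$1-e^{-p(y)}\ge\mathbb P(\{0,y\}\subset B)\,\mathbf 1\{y\le\ell_2\}+\sum_{j=1}^J\frac{\tau^2}{2\ell_j}\,\mathbf 1\{y\le3\ell_j\}.\tag{10}$$

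Let $\tilde B_t$ be independent unions of Poisson intervals with intensity $da\,n(d\ell)$. A fixed set of diameter $y$ is contained in $\tilde B_t$ with probability at least $1-e^{-p(y)}$.

Restrict trajectories to the finite grid $v\mathbb Z\cap[0,W]$. Also add independent *curtains*. For each $j$, a curtain appears in round $1$ and then every $\lfloor\ell_j/v\rfloor$ rounds. It blocks each cell $[i\ell_j,(i+1)\ell_j)$ independently with probability $q=\Lambda^{-2}$. Both changes can only shorten the lifetime.

*Step 3: Replacing the fades.* We replace $B_t$ by $\tilde B_t$ one round at a time. We claim that each replacement lowers the probability of failure over $T$ rounds by at most $C\tau^{k-1}$.

Let $S$ be the set of round-$t$ positions of the trajectories that avoid all curtains and the blocked sets of all other rounds. It is independent of $B_t$ and $\tilde B_t$. Failure means that $S$ is contained in the blocked set of round $t$.

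Call $S$ *$j$-thin* if it is nonempty and has no $k$ points pairwise at least $\ell_j$ apart. Let $\pi_j=\mathbb P(S\ne\varnothing,\ \operatorname{diam}S\le3\ell_j)$. We first show that

$$\mathbb P(S\text{ is }j\text{-thin})\le C\Lambda^{12k}\pi_j+\text{negligible}.\tag{11}$$

Condition on everything except the last level-$j$ curtain at or before round $t$. Suppose that the otherwise admissible trajectories visit $N$ cells of this curtain. The number $Z$ of these cells that remain open is binomial with parameters $N$ and $1-q$.

A trajectory moves at most $\ell_j$ between the curtain and round $t$. Hence $j$-thinness implies $1\le Z\le4k$, while $Z=1$ implies the event defining $\pi_j$. If $N\le\Lambda$, then $\mathbb P(Z=i)\le(N/q)^{i-1}\mathbb P(Z=1)$. If $N>\Lambda$, then $\mathbb P(Z\le4k)\le2^Nq^{N-4k}$, which is negligible. This proves (11).

Now fix a nonempty $S$. By Lemma 1(a), $\mathbb P(S\subset B_t)$ obeys the following bounds, whose cases are exhaustive.

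- If $y=\operatorname{diam}S\le\ell_2$, it is at most $\mathbb P(\{0,y\}\subset B)$.
- If $\operatorname{diam}S>\ell_2$ and $S$ is $1$-thin, it is at most $C\tau^2/\ell_2=C\tau^{2+\epsilon}/\ell_1$.
- If $S$ is $j$-thin but not $(j-1)$-thin, where $j\ge2$, it is at most $C\Lambda\tau^3/\ell_{j-1}^3\le C\Lambda\tau^{2+\epsilon}/\ell_j$.
- If $S$ is not $J$-thin, it is at most $C\tau^k\ell_J^{-k^2}\le C\tau^{k-1}$.

Average over $S$. By (11), the two middle cases contribute at most $C\Lambda^{12k+1}\tau^\epsilon\sum_j\tau^2\pi_j/\ell_j$, plus a negligible term. For small $\tau$, this is absorbed by the sum in (10). The claim follows, and so

$$\mathbb P(\mathcal T<T)\le\mathbb P(\text{the comparison model fails})+CT\tau^{k-1}.\tag{12}$$

To apply Lemma 4, give each interval of $\tilde B_t$ a uniform time in $[t,t+1)$ and extend both of its ends by $2v$. This multiplies its length by $1+o(1)$. If $\phi$ is free of these obstacles, then $x_t=v\lfloor\phi(t)/v\rfloor$ has speed $v$ and avoids every $\tilde B_t$.

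*Step 4: Part (b).* For each $j$, add Poisson obstacles of length $6\ell_j$ with intensity $\tau^2/\ell_j^2$. Associate with the curtain cell $[i\ell_j,(i+1)\ell_j)$ those obstacles that arrive between this curtain and the next one of its level and have left endpoint in $[(i-3)\ell_j,(i-2)\ell_j)$.

A path that avoids such an obstacle gives a grid trajectory that avoids the cell at the curtain time. Different cells are associated with disjoint regions of the Poisson process. Each region has mean count at least $\tau^2/(2v)$, which is much larger than $q$. The added obstacles can therefore be coupled to dominate the curtains.

They add only $O(\tau^2)$ to (9) and preserve the tail bound on $n$. Since $\alpha>1$, Lemma 4 applies for small $\epsilon$, with $\bar\ell=7\tau^\epsilon$ and $x_0=w=W/2$. The comparison model fails with probability at most $CT\exp(-W\tau^{-\epsilon}/14)$. As $k$ is arbitrary, (12) proves (b).

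*Step 5: The lower bound in (a).* Fix $\alpha'\in(0,\alpha)$, and put

$$\bar\ell=\tau^{1-\alpha'/2},\qquad T=\big\lfloor\bar\ell/(\tau^2\Lambda^3)\big\rfloor .$$

Choose $\epsilon$ so small that $(1+\epsilon)\alpha'<\alpha$ and $\bar\ell\le\tau^{1/2+\epsilon}$. Call an obstacle *short* if its length is at most $\bar\ell$, and *long* otherwise. The short obstacles have $\frac12\int\ell^2n(d\ell)=(1+\epsilon+o(1))\alpha'v_c$, so they satisfy Lemma 4.

Consider the corridors $[x_0-v,\,x_0+\Lambda^2\bar\ell]$, where $x_0$ runs through points of $[W/4,3W/4]$ spaced $10\tau^\epsilon$ apart. Call a corridor *clear* if no long obstacle or blocked curtain cell comes within distance $v$ of it during $[1,T+1]$.

The expected number of long obstacles doing so is at most $CT\Lambda^2\tau^2/\bar\ell=o(1)$. Since $T=o(\ell_1/v)$, only the first curtain of each level appears, and these contribute at most $2Jq=o(1)$. Different corridors are independent, and their number is of order $\tau^{-\epsilon}$. Hence a clear corridor exists, except with negligible probability.

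The first clear corridor is independent of the short obstacles. Lemma 4 gives a free path inside it, except with probability $CTe^{-\Lambda^2}$. Apply (12) with arbitrary $k$, and let $\alpha'\uparrow\alpha$. ∎

## Appendix E: Proof of Theorem 2

*Part (a).* For a causal rule, $B_t$ is independent of the past. By Lemma 1(c), the reachable interval is entirely blocked with conditional probability at least

$$\mathbb P\big([0,\tau^{1-\epsilon/2}]\subset B\big)\ge\tau^{1+\epsilon}$$

for small $\epsilon$ and $\tau$. Multiplying over rounds $2,\dots,T$ proves (a).

*Part (b).* For every $y>0$,

$$\mathbb P(|x_t-x_{t-1}|>y)\ge\mathbb P([-y,y]\subset B)-\tau^{3/2}.$$

Integrate over $2y\in[\tau^{1-\epsilon},\tau^{1/2+\epsilon}]$ using Lemma 1(c), and let $\epsilon\downarrow0$.

*Part (c).* Start at $W/2$. In each round, first reset the antenna to $W/2$ if it is farther than $W/4$ from there. Then move to the nearest unblocked point within distance $W/4$, breaking ties at random. Stay in place if there is none, which has negligible probability by Lemma 1(a).

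Apart from resets, the moves $D_t$ are i.i.d. and symmetric. By Lemma 1(a), $\mathbb E D_t^2=O(\tau^2)$. Also,

$$\mathbb E|D_t|\le\frac12\int_0^{W/2}\mathbb P([0,y]\subset B)\,dy .$$

Split this integral at $\tau$, $\tau^{1/2+\epsilon}$, and $\tau^{1/2-\epsilon}$. On the four ranges, use the one-point bound, Lemma 1(b), the two-point bound, and the three-point bound, in that order. Letting $\epsilon\downarrow0$ gives $\mathbb E|D_t|\le(1+o(1))v_c/2$.

Each move raises $\mathbb E(x-W/2)^2$ by $\mathbb E D_t^2$, and each reset lowers $(x-W/2)^2$ by at least $W^2/16$. The expected number of resets in $T$ rounds is therefore $O(T\tau^2)$. Their total expected length is $o(Tv_c)$, which proves (c). ∎

## References

[1] S. Park and H. Seo, "Federated learning meets fluid antenna: Towards robust and scalable edge intelligence," arXiv:2503.03054, 2025.

[2] G. Zhu, Y. Wang, and K. Huang, "Broadband analog aggregation for low-latency federated edge learning," *IEEE Trans. Wireless Commun.*, vol. 19, no. 1, 2020.

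[3] K.-K. Wong, A. Shojaeifard, K.-F. Tong, and Y. Zhang, "Fluid antenna systems," *IEEE Trans. Wireless Commun.*, vol. 20, no. 3, 2021.

[4] S. Pakravan, M. Ahmadzadeh, W. Ajib, G. Abed Hodtani, and M. Zeng, "Copula-based analysis of fluid antenna-assisted over-the-air computation," arXiv:2605.03280, 2026.

[5] M. Ahmadzadeh et al., "Performance analysis of fluid antenna-assisted over-the-air federated learning under spatially correlated fading," arXiv:2605.06823, 2026.

[6] P. Mukherjee, C. Psomas, and I. Krikidis, "On the level crossing rate of fluid antenna systems," in *Proc. IEEE SPAWC*, 2022.

[7] G. Siriwardana, P. J. Smith, H. A. Suraweera, and R. Senanayake, "Analysis of fluid antenna systems with continuous positioning and spatial correlation," arXiv:2605.16920, 2026.

[8] G. Hu, Q. Wu, L. Zhu, W. Chen, and S. Shen, "Fundamental tradeoff in movable antenna systems: How long to move before transmission?" arXiv:2604.20386, 2026.

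[9] X. Zhu, K.-K. Wong, H. Xu, C. Rao, and H. Shin, "Fluid antenna systems enabling 6G HRLLC with port switching delay," arXiv:2605.06275, 2026.

[10] K. Wang, D. K. C. So, and Z. Ding, "Age-of-information aware federated learning with finite speed pinching antenna," arXiv:2607.23595, 2026.

[11] S. Karaman and E. Frazzoli, "High-speed flight in an ergodic forest," in *Proc. IEEE ICRA*, 2012.

[12] R. Durrett, "Oriented percolation in two dimensions," *Ann. Probab.*, vol. 12, 1984.

[13] L. Chayes, R. Pemantle, and Y. Peres, "No directed fractal percolation in zero area," *J. Stat. Phys.*, vol. 88, 1997.

[14] R. Holley and T. M. Liggett, "The survival of contact processes," *Ann. Probab.*, vol. 6, 1978.

[15] C. McDiarmid, "General percolation and random graphs," *Adv. Appl. Probab.*, vol. 13, 1981.

[16] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.

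[17] S. Zuyev, "Stopping sets: Gamma-type results and hitting properties," *Adv. Appl. Probab.*, vol. 31, 1999.

[18] R. J. Adler and J. E. Taylor, *Random Fields and Geometry*. Springer, 2007.

[19] W. C. Jakes, *Microwave Mobile Communications*. Wiley, 1974.
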